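\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\title{\textbf{Voter travel under ranked elections with feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far voters move when a fixed slate contests repeated
elections and, without shocks, every voter moves part of the way toward
each winner. Score gives the least total travel that any sequence of
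winners allows. Choosing one winner from ranked ballots and keeping it
can come within a factor of $3$. We show that no constant guarantee
survives re-election. With $n\ge3$ voters, every rule that uses only
the current rankings loses a factor of at least $n-1$ in the worst case
over Euclidean instances and voter responses, even if it randomizes.
A dictatorship loses at most $2n-1$. For $n\ge5$ the loss is unbounded
for every deterministic ranked rule that respects mutual majorities,
even under responses that reduce disagreement in every round. These
lower bounds use large slates in high dimension. When all voters move
the same small fraction $\eta$, a deterministic ranked rule with bounded
metric distortion loses a factor $O(\log(1/\eta))$. Plurality attains
this order with six candidates in the plane.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a single spatial election, rankings are a good substitute for
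distances. A rule that sees only rankings can always find a candidate
whose mean distance to the voters is at most three times the smallest
one \citep{GHS2020}. In repeated elections the voters may move toward
the winner before they vote again. The next ballots can then elect
someone else, who draws the voters in a new direction.

\citet{Mukherjee2026} models this feedback, records how far each camp
of voters travels, and compares Score with Plurality on a fixed slate.
In some of those simulations, repeating Plurality replaces the first
winner even though every voter has moved toward it. We ask how much
travel such replacements can add, and whether any ranked rule avoids
it. If the first winner is kept forever, travel per voter equals the
initial mean distance to that winner. The factor $3$ is therefore the
natural target. Throughout, the slate is fixed and there are no shocks.

We prove two main results. First, no rule that uses only the current
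rankings does much better than a dictatorship. Suppose there are at
least three point-mass camps, with largest share $\pi_{\max}$ and
smallest share $\pi_{\min}$. The \emph{travel ratio} $\tau(F)$ of a rule
is its travel divided by the least possible travel, in the worst case
over dimensions, slates, positions and responses. Score has ratio $1$.
For ranked rules,
\[
 \frac{2}{\pi_{\max}+\pi_{\min}}-1\le\inf_F\tau(F)
 \le\frac{2}{\pi_{\max}}-1 .
\]
The upper bound comes from always following the largest camp. For $n$
voters of equal weight the bounds are $n-1$ and $2n-1$. The reason is
that a rule must either overrule all but two camps at some profile or
let one camp travel arbitrarily far inside the unit ball. With at least
five voters of equal weight, Copeland, instant runoff and Plurality Veto
all have infinite travel ratio. The construction uses a large slate in
high dimension and voters who barely respond to nearby policies.

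Second, we bound the loss when the response contracts the electorate.
If every voter moves the same small fraction $\eta$, a deterministic
rule with metric distortion $\rho$ loses a factor $O(\rho\log(1/\eta))$
in any dimension. Two exact examples show that Plurality and Plurality
Veto need the logarithm. Under this response all rules leave the same
disagreement in every round, so voter variance cannot detect the loss.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} states
the model and proves the bounds, and Section~\ref{sec:examples} gives the
examples. Appendix~\ref{app:lottery} extends the lower bound to lotteries.

\subsection{Related Work}

\paragraph{Metric distortion.}
\citet{ABEPS2018} show that deterministic ranked rules have distortion
at least $3$ and that Plurality has distortion $2K-1$ with $K$
candidates. \citet{GHS2020} attain $3$, as does the Plurality Veto rule
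of \citet{KK2022}. Lotteries can do better \citep{CRWW2024}.
\citet{FOS2026} study distortion when candidates arrive over time and
challenge an incumbent. In our setting the candidates stay and the
voters move. We borrow two tools from this literature. The one-round
instance in Theorem~\ref{thm:main} is the standard midpoint example of
\citet{ABEPS2018}, and Lemma~\ref{lem:additive} adapts the biased
metrics of \citet{CR2022}.

\paragraph{Movement toward the winner.}
\citet{BLT2021} let agents move toward an aggregate outcome in a metric
space and study convergence to consensus. We compare the length of the
path with the shortest one available. Moving toward a winner never lets
another candidate overtake it on a ballot. By the theorem of
\citet{MS1977}, an onto ranked rule on three or more candidates that
keeps its winner under all such ballot changes is dictatorial. The
geometric median, which uses positions, does keep its winner
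\citep{BC2015}. The Muller--Satterthwaite theorem supplies one change
of winner and attaches no cost to it. We need arbitrarily many costly
changes, all produced by one Euclidean slate and one response. The
chain of supermajority defeats that we use recalls \citet{McKelvey1976},
although nobody sets an agenda here.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Camps and ballots}
The electorate consists of $n$ camps with positive shares $\pi_i$ that
sum to one. In round $t$, camp $i$ occupies a point $x_{i,t}$ of a
compact convex set $\Omega\subset\R^p$. Equal shares describe $n$
individual voters. The slate $C\subset\Omega$ has $K$ distinct
platforms. Each camp ranks them by distance and breaks ties by index.

A \emph{ranked rule} $F$ assigns a winner to each profile of $n$
rankings, for every $K$. It may use the shares and the labels of camps
and candidates. It is deterministic unless we say otherwise. It
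\emph{respects mutual majorities} if it elects from a nonempty set $S$
whenever more than half of the electorate ranks $S$ above all other
candidates. The \emph{dictatorship} of a camp elects that camp's first
choice. As in \citet{Mukherjee2026}, \emph{Score} uses scores that
decrease linearly with distance, so it minimizes mean distance.

\subsection{Mean distance and travel}
Write
\[
 A_t(c)=\sum_i\pi_i\norm{x_{i,t}-c},\qquad
 A_t^*=\min_{c\in C}A_t(c),
\]
\[
 B_i=\sum_{t\ge0}\norm{x_{i,t+1}-x_{i,t}},\qquad B=\sum_i\pi_iB_i .
\]
Thus $B_i$ is the travel of camp $i$ and $B$ is travel per voter.
Disagreement is the share-weighted variance of the positions.

A pseudometric $d$ on camps and candidates is consistent with a profile
if $c\succ_i c'$ implies $d(i,c)\le d(i,c')$. A ranked rule has
\emph{metric distortion} at most $\rho\ge1$ if its winner $w$ satisfies
$\sum_i\pi_id(i,w)\le\rho\min_c\sum_i\pi_id(i,c)$ for every profile and
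every consistent $d$.

\section{Model and Analysis}
\label{sec:model}

We first identify the least possible travel. We then force a ranked
rule through a long sequence of winners and deduce the bounds on the
travel ratio. The last subsection treats contracting responses.

\subsection{Voter updates}
We use the winner-only update of \citet{Mukherjee2026} without shocks.
If $w_t$ wins round $t$, then
\begin{equation}
 x_{i,t+1}=x_{i,t}+g(\norm{x_{i,t}-w_t})(w_t-x_{i,t}).
 \label{eq:update}
\end{equation}
The \emph{response} $g$ is Lipschitz, with
$0<\eta_{\min}\le g\le\eta_{\max}<1$. The travel ratio $\tau(F)$ is the
supremum of $B/A_0^*$ over all dimensions, policy spaces, slates,
responses and initial positions with $A_0^*>0$. The shares are held fixed.

A number $q$ is a \emph{pairwise factor} if the update is a
$q$-Lipschitz map of $\Omega$ for every policy in $\Omega$. Put
$f(d)=d(1-g(d))$. By \citet[Theorem~2]{Mukherjee2026}, any common bound
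on $f(d)/d$ and on the absolute secant slopes of $f$ is a pairwise factor.

Our deterministic lower bounds use only the responses
\begin{equation}
 g_\eta(d)=\max\Big\{\eta,\frac{d-1}{2d}\Big\},\qquad 0<\eta\le\tfrac12,
 \label{eq:geta}
\end{equation}
with $g_\eta(0)=\eta$. A voter closes half of the distance beyond a
tolerance of $1$ and always moves at least the fraction $\eta$. Here
$f(d)=\min\{(1-\eta)d,(d+1)/2\}$, so $1-\eta$ is a pairwise factor.
Disagreement therefore falls geometrically, whoever wins. Note that
$g_{1/2}\equiv1/2$. We use the limit $g_0$ only as a tool in the proofs.

We will track squared distances. If $x'=(1-\theta)x+\theta w$, then
\begin{equation}
 \norm{x'-c}^2=(1-\theta)\norm{x-c}^2+\theta\norm{w-c}^2
               -\theta(1-\theta)\norm{x-w}^2 .
 \label{eq:squares}
\end{equation}

\subsection{The least possible travel}

\begin{proposition}[Score and dictatorship]
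\label{prop:basic}
For every response and every sequence of winners from the slate,
\begin{equation}
 A_0^*\le B\le A_0^*+\sum_{t\ge0}\big(A_t(w_t)-A_t^*\big).
 \label{eq:account}
\end{equation}
If $c$ wins every round, then $B=A_0(c)$. Score has $B=A_0^*$, and the
dictatorship of camp $i$ has $B\le(2/\pi_i-1)A_0^*$.
\end{proposition}

\begin{proof}
Camps move straight toward the winner, so travel per voter in round $t$
is $A_t(w_t)-A_{t+1}(w_t)$. This is at most $A_t(w_t)-A_{t+1}^*$, and
summing gives the upper bound. It is also at least
$\eta_{\min}A_t(w_t)$. If $B$ is finite, then $A_t(w_t)\to0$, and
$A_0^*\le A_0(w_t)\le B+A_t(w_t)$ gives the lower bound. With a constant
winner the travel telescopes to $A_0(c)$. Under Score every term of the
sum in \eqref{eq:account} vanishes.

A step toward $w$ lowers the distance to $w$ by its full length and
lowers no other distance by more. A dictator thus keeps the same first
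choice $w$. For any $c$ we have
$\norm{w-c}\le2\norm{x_{i,0}-c}\le2A_0(c)/\pi_i$. Hence
$A_0(w)\le A_0(c)+(1-\pi_i)\norm{w-c}\le(2/\pi_i-1)A_0(c)$.
\end{proof}

\subsection{Large coalitions and the travel of one camp}
\label{sec:pump}
Fix a camp $s$. Call a rule \emph{$s$-responsive} if it elects from a
nonempty set $S$ whenever every camp, except possibly $s$ and one other,
ranks $S$ above all other candidates.

\begin{theorem}[Unbounded travel]
\label{thm:pump}
Let $n\ge3$ and let $F$ be an $s$-responsive ranked rule. For every $M$
there are a slate and an electorate in the unit ball of some $\R^p$, and
an $\eta\in(0,1/2]$, such that $B_s>M$ under $g_\eta$. This remains true
if $F$ may also use the ballots of earlier rounds.
\end{theorem}

We place the slate near the vertices of a regular simplex. All camps
but $s$ stay near its center, where short steps are enough to unseat
each winner. Camp $s$ follows the winners from one vertex toward the
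next. We describe the ballots first and choose the positions afterward.

\subsubsection{Histories and target rankings}
Call the camps other than $s$ \emph{active}, and label them by $\Z_m$,
where $m=n-1$. Fix $N\ge1$. The candidates are the $K=m^N$ words
$c=(c[0],\ldots,c[N-1])$ over $\Z_m$. A \emph{history} is a sequence
$w_0,\ldots,w_{N-1}$ with $w_t\in L_t$, where
\[
 L_0=C,\qquad j_t=w_t[t],\qquad L_{t+1}=\{c\in L_t:c[t]=j_t-1\}.
\]
The initial ranking $\succ_0^i$ of active camp $i$ is lexicographic,
with the letters ordered $i,i+1,\ldots,i-1$ from best to worst. Each
$L_t$ is an interval of this ranking. Moreover,
\begin{equation}
 w_t\text{ is below }L_{t+1}\text{ if }i\ne j_t,\qquad
 w_t\text{ is above }L_{t+1}\text{ if }i=j_t .
 \label{eq:cycle}
\end{equation}

Each history gets its own slate. Fix $0<\gamma<1/(K(N+1))$ and put
$\Delta_t=2+(N-t)\gamma$ for $-1\le t<N$. Take unit vectors with
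\begin{equation}
 \norm{w_t-c}^2=\Delta_t\qquad(0\le t<N,\ c\in L_{t+1}),
 \label{eq:slate}
\end{equation}
and with squared distance $\Delta_{-1}$ for every other pair. The
required Gram matrix has off-diagonal entries smaller than $1/K$ in
absolute value. It is positive definite, so such vectors exist and form
a basis of $\R^K$. Two properties matter. The distances from $w_t$ to
all candidates depend only on $w_0,\ldots,w_t$. The other candidates
nearest to $w_t$ are exactly the members of $L_{t+1}$.

Define \emph{target rankings} $\succ_t^i$ recursively. If $i=j_t$, the
ranking does not change in round $t$. If $i\ne j_t$, sort the candidates
above $w_t$ by increasing distance from $w_t$, keep their old order in
ties, and leave the rest of the ranking alone. By \eqref{eq:cycle} and
induction, $\succ_t^i$ agrees with $\succ_0^i$ on $L_t$, and
\begin{equation}
 \succ_{t+1}^i\text{ ranks }L_{t+1}\text{ above all other candidates
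 whenever }i\ne j_t .
 \label{eq:top}
\end{equation}

\subsubsection{Positions that produce the rankings}

\begin{lemma}[Realizing the targets]
\label{lem:realize}
Fix a history and an active camp $i$. There is a starting point in the
unit ball of $\R^K$ with the following property for all sufficiently
small $\eta\ge0$. If the camp responds to $w_0,\ldots,w_{N-1}$ under
$g_\eta$, then its ranking in each round $t\le N$ is $\succ_t^i$, with
no ties in distance.
\end{lemma}

\begin{proof}
Since $|g_\eta-g_0|\le\eta$ and there are finitely many strict
inequalities to preserve, it suffices to treat $\eta=0$. Let
$t_1<\cdots<t_r$ be the rounds with $j_t\ne i$, where $r$ may be zero. Put
\[
 a_k=w_{t_k},\qquad S_0=C,\qquad S_k=L_{t_k+1},\qquad
 \Gamma_k=\Delta_{t_k}>2 .
\]
In round $t_k$ the target ranking begins with $S_{k-1}$ in its initial
order, and $a_k\in S_{k-1}$. The set $U_k$ of candidates then above
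$a_k$ satisfies $S_k\subseteq U_k\subseteq S_{k-1}$.

\emph{The starting point.} All asymptotics refer to a parameter
$\delta\downarrow0$, with the slate fixed. Put
\[
 \theta_k=\delta^{3k},\qquad \lambda_k=\prod_{l=1}^k(1-\theta_l),\qquad
 E_k=(1-2\theta_k)^{-2},
\]
so that $g_0(\sqrt{E_k})=\theta_k$. Define $\beta_r=1$ and solve backward in
\begin{equation}
 \beta_k=(1-\theta_k)\beta_{k-1}+\theta_k\Gamma_k-\theta_k(1-\theta_k)E_k .
 \label{eq:beta}
\end{equation}
Backward induction gives $\beta_{k-1}=1-(\Gamma_k-2+o(1))\theta_k$.
In particular every $\beta_k$ is at most $1$ for small $\delta$.

Let $z$ be the single word in $L_N$. Let $\rk(c)$ be the position of $c$
in $\succ_0^i$ minus that of $z$, so that $\rk$ is negative above $z$.
Define
\[
 v_0(c)=\begin{cases}
  \rk(c)\,\delta^{3k+1},& c\in U_k\setminus S_k,\\
  (E_k-\beta_{k-1})/\lambda_{k-1},& c=a_k,\\
  \rk(c)\,\delta^{3k-1},& c\in S_{k-1}\setminus(U_k\cup\{a_k\}),\\
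  \rk(c)\,\delta^{3r+2},& c\in S_r,
 \end{cases}
\]
where $1\le k\le r$. Then $v_0(a_k)=(\Gamma_k+2+o(1))\theta_k$, and
$v_0=O(\delta^{3k+2})$ on $S_k$. Each $S_k$ is an interval containing
$z$, so $v_0$ increases strictly down $\succ_0^i$ for small $\delta$.
The map $x\mapsto(\norm{x-c}^2)_{c\in C}$ sends $0$ to the all-ones
vector, and its derivative there is invertible. The inverse function
theorem gives a point $x$ near $0$ with $\norm{x-c}^2=\beta_0+v_0(c)$
for all $c$. This is the starting point.

\emph{The path.} Define
\[
 v_k(c)=v_{k-1}(c)+\frac{\theta_k}{\lambda_k}\big(\norm{a_k-c}^2-\Gamma_k\big).
\]
By \eqref{eq:slate}, $v_k=v_0$ on $S_k$. We claim that the camp moves
only in the rounds $t_k$, and that after $k$ moves its squared distance
to $c$ is $\beta_k+\lambda_kv_k(c)$. Suppose this holds after $k$ moves.
If the next round $t$ has $j_t=i$, then $w_t\in S_k$ is above $z$ by
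\eqref{eq:cycle}. Thus $v_k(w_t)<0$, the winner is within distance $1$,
and the camp stays in place. In round $t_{k+1}$ its squared distance to
the winner is $\beta_k+\lambda_kv_0(a_{k+1})=E_{k+1}$. It moves the
fraction $\theta_{k+1}$, and \eqref{eq:squares} and \eqref{eq:beta} give
the claim for $k+1$.

\emph{The rankings.} We show by induction that $v_k$ gives the target
ranking after $k$ moves, and that two candidates not both in $S_k$ have
$v_k$-values at least $\delta^{3k+1}/2$ apart. Both statements hold for
$k=0$. Move $k$ changes each value by $O(\delta^{3k})$. A pair not
contained in $U_k\cup\{a_k\}$ has a gap of at least $\delta^{3k-1}/2$
before this move. This follows from the definition of $v_0$ if both
members are in $S_{k-1}$, and from the induction hypothesis otherwise.
Such a pair keeps its order and has the required gap. For the remaining
candidates,
\[
 v_k(a_k)=(2+o(1))\theta_k,\qquad
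 v_k(c)=\big(\norm{a_k-c}^2-\Gamma_k+o(1)\big)\theta_k\quad(c\in U_k).
\]
For $c\in U_k$, the number $\norm{a_k-c}^2-\Gamma_k$ is a multiple of
$\gamma$ in $[0,1)$. So $a_k$ stays below $U_k$, and members of $U_k$ at
different distances from $a_k$ are sorted by that distance. All these
gaps have order $\delta^{3k}$. Two members at the same distance keep
their difference in $v_0$. Its size is at least $\delta^{3k+1}/2$ unless
both lie in $S_k$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pump}]
Work in $\R^{K+1}$ and start camp $s$ at a unit vector orthogonal to the
slate. By \eqref{eq:squares} and \eqref{eq:slate}, its travel over the
$N$ rounds is the same for every history and is continuous in
$\gamma,\eta\ge0$.

Consider $\gamma=\eta=0$. The winners are then orthonormal and $x_{s,t}$
is orthogonal to $w_t$. Put $u_t=\norm{x_{s,t}}^2\le1$. The step in round
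$t$ has length $(\sqrt{1+u_t}-1)/2$, which lies between $u_t/5$ and
$u_t/4$. The fraction moved is also at most $u_t/4$, so
$u_{t+1}\ge u_t(1-u_t/2)$. The right side is increasing on $[0,1]$, and
$u_0=1$. Induction gives $u_t\ge1/(t+1)$. The travel is therefore at
least $\frac15\sum_{t=1}^N1/t$.

Choose $N$ so that this sum exceeds $M$. Then choose $\gamma>0$ so that
the travel at $\eta=0$ still exceeds $M$. There are finitely many
histories. We can thus fix one $\eta>0$ for which the travel exceeds $M$
and Lemma~\ref{lem:realize} applies to every history and active camp.

We now let the rule select the history. Given $w_0,\ldots,w_{t-1}$, the
target rankings in round $t$ are determined. So is the ranking of camp
$s$, because \eqref{eq:squares} uses only its initial distances and the
distances from earlier winners. Let $w_t$ be the choice of $F$ on this
profile, given the earlier profiles if $F$ uses them. We have $w_0\in L_0$,
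and \eqref{eq:top} and responsiveness give $w_t\in L_t$ for $t\ge1$. The
result is a history. Take its slate and its starting points. By
induction on $t$, the elections in this instance have exactly these
profiles and winners.
\end{proof}

The instance is large. The horizon $N$ is exponential in $M$, and the
slate has $(n-1)^N$ candidates.

\subsection{The best travel ratio for ranked ballots}
A rule can escape Theorem~\ref{thm:pump} only by overruling a large
coalition. One such decision is already expensive.

\begin{theorem}[Ranked rules and dictatorship]
\label{thm:main}
Let $n\ge3$ and put $\tau_0=2/(\pi_{\max}+\pi_{\min})-1$. Every ranked
rule has $\tau(F)\ge\tau_0$, and the dictatorship of the largest camp
has $\tau(F)\le2/\pi_{\max}-1$. Moreover, $\tau(F)=\infty$ if $F$ has
metric distortion less than $\tau_0$. The same holds if the shares are
equal, $n\ge5$, and $F$ respects mutual majorities. All the lower bounds
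hold with the responses \eqref{eq:geta} alone.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:basic} gives the upper bound. Let $s$ be a smallest
camp. If $F$ is $s$-responsive, Theorem~\ref{thm:pump} gives instances
with $B>\pi_sM$ and $0<A_0^*\le2$. Hence $\tau(F)=\infty$.

Otherwise there are a profile, a nonempty set $S$ and a camp $j\ne s$
such that all camps but $s$ and $j$ rank $S$ first, while the winner $w$
lies outside $S$. Put $\mu=\pi_s+\pi_j\le\pi_{\min}+\pi_{\max}$. Take
orthonormal vectors $e$ and $e_c$, one for each candidate. Place
candidate $c$ at $-e+\delta e_c$ if $c\in S$ and at $e+\delta e_c$
otherwise. Choose numbers $u_{ic}$ that decrease strictly down the
ranking of camp $i$. Place camps $s$ and $j$ at $\delta\sum_cu_{ic}e_c$,
and every other camp at $-e+\delta\sum_cu_{ic}e_c$. These positions
produce the given profile for every $\delta>0$.

Use $g_{1/2}$ and let $\delta\to0$. Then $A_0^*\to\mu$ and
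$A_0(w)\to2-\mu$, so travel in the first round tends to $1-\mu/2$. After
that round, camps $s$ and $j$ tend to $e/2$ and the others to $0$. Thus
$A_1^*\to1-\mu/2$. By \eqref{eq:account}, the remaining travel is at
least $A_1^*$. It follows that $\tau(F)\ge(2-\mu)/\mu\ge\tau_0$.

In this second case the metric distortion is also at least
$(2-\mu)/\mu$. With equal shares and $n\ge5$, the overruled camps form a
majority. Either additional hypothesis therefore puts $F$ in the first case.
\end{proof}

For example, take ten camps with share $0.0999$ each and one with share
$0.001$. The best travel ratio of a ranked rule lies between $18.82$ and
$19.03$. In general, the quotient of the two bounds tends to one as
$\pi_{\min}/\pi_{\max}\to0$.

\subsection{A bound for contracting responses}
\label{sec:upper}
In Theorem~\ref{thm:pump} the camps move by very different fractions.
We now bound travel in terms of the largest fraction and the rate of
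contraction. The first step turns a distortion guarantee into an
additive error that shrinks with the electorate.

\begin{lemma}[Additive error]
\label{lem:additive}
Suppose a ranked rule has metric distortion at most $\rho$ on slates of
size $K$, and elects $w$ at positions $x_1,\ldots,x_n$. For every point $z$,
\[
 \norm{z-w}\le\dist(z,C)+(\rho+1)\sum_i\pi_i\norm{x_i-z}.
\]
\end{lemma}

\begin{proof}
Put $h(c)=\norm{z-c}-\dist(z,C)$, $r_i=\norm{x_i-z}$ and
$\sigma=\sum_i\pi_ir_i$. Following \citet{CR2022}, define
$d(i,c)=r_i+\min\{h(b):c\succeq_ib\}$. These numbers are consistent with
the profile. If $c\succeq_ib$, then $h(c)\le h(b)+2r_i$. Hence
\[
 \max\{r_i,\,h(c)-r_i\}\le d(i,c)\le h(c)+r_i .
\]
It follows that $d(i,b)+d(j,b)+d(j,c)\ge r_i+h(c)\ge d(i,c)$, so shortest
paths extend $d$ to a pseudometric. A candidate with $h=0$ has mean
$d$-distance $\sigma$, and $w$ has mean $d$-distance at least
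$h(w)-\sigma$. Thus $h(w)-\sigma\le\rho\sigma$.
\end{proof}

\begin{theorem}[Logarithmic travel bound]
\label{thm:upper}
Suppose a ranked rule has metric distortion at most $\rho$ on slates of
size $K$, and the response has a pairwise factor $q<1$. Put
$\Lambda=\eta_{\max}/(1-q)$. On every such slate, in every dimension,
\[
 B\le(\rho+1)\Lambda^2\Big(5\log\frac1{1-q}+12\Big)A_0^* .
\]
For a constant response $g\equiv\eta$, this is
$B\le(\rho+1)(5\log(1/\eta)+12)A_0^*$.
\end{theorem}

\begin{proof}
We may assume that $\Omega$ is not a point. Comparing a voter at the
policy with any other gives $1-q\le\eta_{\max}$, so $\Lambda\ge1$.
Let $z_0$ be a platform that attains $A_0^*$. Let $z_t$ follow
\eqref{eq:update} without voting, and write $\theta_t$ for the fraction
it moves. Put
\[
 \sigma_t=\sum_i\pi_i\norm{x_{i,t}-z_t},\qquad
 \epsilon_t=(\rho+1)q^tA_0^* .
\]
Then $\sigma_t\le q^tA_0^*\le\epsilon_t/2$, and Lemma~\ref{lem:additive}
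gives $\norm{z_t-w_t}\le\dist(z_t,C)+\epsilon_t$. By the triangle
inequality,
\begin{equation}
 A_t(w_t)\le\dist(z_t,C)+2\epsilon_t,\qquad
 A_t(w_t)-A_t^*\le2\epsilon_t .
 \label{eq:errors}
\end{equation}

We next show that $z_t$ stays near the slate. Let $\nu_0$ be the point
mass at $z_0$. Obtain $\nu_{t+1}$ by mixing $\nu_t$ with the point mass at
$w_t$, in proportions $1-\theta_t$ and $\theta_t$. Then $\nu_t$ is a
distribution on $C$ with mean $z_t$. Its variance $V_t$ is at least
$\dist(z_t,C)^2$. Consequently
\[
 V_{t+1}=(1-\theta_t)V_t+\theta_t(1-\theta_t)\norm{z_t-w_t}^2
 \le V_t+\theta_t\big(2\epsilon_t\sqrt{V_t}+\epsilon_t^2\big).
\]
Let $v$ be the largest value of $\sqrt{V_t}$ up to any finite horizon.
Summing from $V_0=0$ gives $v^2\le\Lambda(2\epsilon_0v+\epsilon_0^2)$,
so $v\le3\Lambda\epsilon_0$. By \eqref{eq:errors},
$A_t(w_t)\le5\Lambda\epsilon_0$ in every round.

Let $T=\lceil\frac1{1-q}\log\frac1{1-q}\rceil$, so that $q^T\le1-q$.
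Travel in the first $T$ rounds is at most
\[
 5\Lambda\epsilon_0\,T\eta_{\max}
 \le5\Lambda\epsilon_0\Big(\Lambda\log\frac1{1-q}+1\Big).
\]
By \eqref{eq:account} and \eqref{eq:errors}, later travel is at most
$A_T^*+2\sum_{t\ge T}\epsilon_t\le(5\Lambda+2)\epsilon_0$. Adding the two
bounds proves the theorem.
\end{proof}

\section{Examples}
\label{sec:examples}

Both examples use equal shares and a constant response $\eta\le1/100$.
Put $\lambda=1-\eta$, and let $T$ be the largest integer with
$\lambda^T\ge20\eta$. Then $\eta T\sim\log(1/\eta)$ as $\eta\to0$.
Under every rule, disagreement is multiplied by exactly $\lambda^2$ in
each round.

\subsection{Plurality can rotate among three platforms in the plane}
We give each of three candidates a nearby rival who takes some of its
votes. The resulting rotation resembles the cycle that
\citet{Shapley1964} found for fictitious play.

Identify the plane with $\mathbb C$ and put $\omega=e^{2\pi\mathrm i/3}$.
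The platforms are $a_k=\omega^k$ and $b_k=\omega^k(1+\mathrm i\alpha)$ for
$k=0,1,2$, with $\alpha>0$ small. Put $\zeta=\eta/(\omega-\lambda)$ and
$h=-\im\zeta$, so that $0<h\le|\zeta|\le\eta$. Since
$\zeta\omega=\lambda\zeta+\eta$, the imaginary parts of $\zeta$,
$\zeta\omega$ and $\zeta\omega^2$ are $-h$, $-\lambda h$ and
$(1+\lambda)h$.

Group $k$ has $2T$ voters at points $\zeta+\omega^k(1/4+\mathrm i\xi)$.
Its $T$ loyal voters have $\xi=-1/8$. Its $T$ swing voters have
$\xi=h\lambda^{1/2-r}\le1/20$ for $r=0,\ldots,T-1$. Suppose $t<T$ and the
winners so far are $\omega^0,\ldots,\omega^{t-1}$. The position $x_t$ of a
voter in group $k$ then satisfies
\[
 y:=\lambda^{-t}\omega^{-k}x_t
   =\tfrac14+\mathrm i\xi+\lambda^{-t}\zeta\omega^{t-k}.
\]
The last term has modulus at most $1/20$. Thus $|\arg y|<\pi/4$ and
$|x_t|<1/3$. For small enough $\alpha$, the voter chooses $a_k$ if
$\im y<0$ and $b_k$ if $\im y>0$. The value zero does not occur. All
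loyal voters choose $a_k$. The number of swing voters who do so is
$t+1$, $t$ or $0$, according as $t-k$ is $0$, $1$ or $2$ modulo $3$. No
$b_k$ gets more than $T$ votes. Hence $\omega^t$ is the unique winner of
round $t$.

Every voter moves at least $2\eta/3$ in each of these $T$ rounds, and
$A_0^*\le4/3$. Therefore
\[
 B/A_0^*\ge\eta T/2=\big(\tfrac12-o(1)\big)\log(1/\eta).
\]
Score leaves the same disagreement in every round and has $B=A_0^*$.
Plurality has distortion at most $11$ on six candidates
\citep{ABEPS2018}, so Theorem~\ref{thm:upper} gives an upper bound of the
same order.

\subsection{Plurality Veto can alternate with only three voters}
Under Plurality Veto, each candidate starts with one point per first
preference. In a fixed order, each voter removes a point from the
lowest-ranked candidate who still has one. The last candidate to lose a
point wins.

In $\R^3$ take the unit vectors $a=e_1$, $a'=-e_1$, $b=(e_1+e_2)/\sqrt2$
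and $b'=e_3$. Let voters $1$, $2$ and $3$ act in that order, and give
them the inner products
\[
 \tfrac1{10}(-1,0,-2),\qquad \tfrac1{10}(1,-2,-3),\qquad
 \tfrac1{10}(0,1,1)
\]
with $(a,b,b')$. All three have norm below $1/2$. While only $a$ and $a'$
win, $x_{i,t}=\lambda^tx_{i,0}+y_te_1$ with $y_0=0$. Suppose $t<T$ and
$|y_t|\le\eta$. Since $\lambda^t/10>2\eta$, voter $1$ ranks
$a'\succ b\succ a\succ b'$ and voter $2$ ranks $a\succ a'\succ b\succ b'$.
Voter $3$ ranks $b$ or $b'$ first. If it is $b$, then $y_t\ge0$ and $a'$
wins. If it is $b'$, then $y_t\le0$ and $a$ wins. In both cases
$|y_{t+1}|\le\eta$, and the sign of $y_{t+1}$ reverses the choice of
voter $3$. The winner thus alternates for $T$ rounds. Each step has
length at least $\eta(1/2-\eta)$ and $A_0^*\le3/2$, so
$B/A_0^*\ge(\frac13-o(1))\log(1/\eta)$.

\section{Conclusion}

On a fixed slate without shocks, Score moves the electorate no farther
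than necessary. One ranked election can come within a factor of three if
its winner is kept. If each round is decided from the current rankings,
the best worst-case factor for $n\ge3$ voters lies between $n-1$ and
$2n-1$. Memory of earlier ballots does not help a deterministic rule
that always yields to all but two voters. Under a constant response,
bounded distortion limits the loss to a logarithm of the inverse step
size.

We have not closed the gap between $n-1$ and $2n-1$. Our lower bound for
all ranked rules also needs growing dimension and a response that
depends on distance. It remains open whether some ranked rule has a
travel ratio independent of $n$ in the plane, or under constant
responses.

\appendix
\section{Lotteries over candidates}
\label{app:lottery}
A randomized ranked rule assigns a lottery to each profile and makes a
fresh draw in every round. The next bound ranges over all Lipschitz
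responses. The responses in its proof need not be monotone or contracting.

\begin{proposition}[Randomized rules]
For $n\ge3$ and every randomized ranked rule, the supremum of
$\E[B]/A_0^*$ over all instances and responses is at least $\tau_0$.
\end{proposition}

\begin{proof}
Let $F$ select a candidate of positive probability from each lottery,
and fix $0<\kappa<\tau_0$. A \emph{script} consists of a slate, initial
positions, a horizon $H$ and fractions $\theta_{i,t}\in(0,1)$. In round
$t<H$, camp $i$ moves the fraction $\theta_{i,t}$ toward the winner $w_t$
under $F$. We require that no camp is equidistant from two platforms in
these rounds, and that travel per voter exceeds $\kappa A_0^*>0$.

We first find a script. Let $s$ be a smallest camp. If $F$ is not
$s$-responsive, use the instance from Theorem~\ref{thm:main} with $H=1$
and fractions close to one. Otherwise use the construction in
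Section~\ref{sec:pump} with $H=N>6\kappa/\pi_s$. The active camps use the
fractions that Lemma~\ref{lem:realize} gives for a small $\eta>0$. Camp
$s$ always moves halfway. It starts at a unit vector with squared
distances $2+\xi_c$ to the candidates, which exists for every history
when $\xi$ is small. By \eqref{eq:squares}, its squared distances to $c$
and $c'$ in round $t$ differ by $2^{-t}(\xi_c-\xi_{c'})$ plus a number
determined by the earlier winners. A generic $\xi$ therefore avoids ties
for all histories. Each step of camp $s$ has length at least $1/2$ when
$\gamma$ and $\xi$ vanish, and hence at least $1/3$ when they are small.
Letting $F$ select the history as before gives travel per voter at least
$\pi_sN/3>2\kappa\ge\kappa A_0^*$.

Now hold the fractions and winners fixed. For $t<H$, the numbers
$\norm{x_{i,t}-c}^2$ are quadratic polynomials in the initial positions.
They are pairwise distinct, since different camps use different
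variables, different rounds give different leading coefficients, and
different platforms give different linear terms. After a small
perturbation, enlarging $\Omega$ if needed, we still have a script and
all these numbers differ. Choose a piecewise linear function $h$, with
values in $[0,\max\theta_{i,t}]$, that equals $\theta_{i,t}$ at
$\norm{x_{i,t}-w_t}$ and vanishes at $\norm{x_{i,t}-c}$ for $c\ne w_t$.

Under $h$, the electorate waits at state $t$ of the script until the
lottery draws $w_t$, and then moves to state $t+1$. It completes the
script almost surely. So there is a finite set of draw sequences, each
ending at completion, that together contribute more than $\kappa A_0^*$
to expected travel. Replace $h$ by the response $\max\{\eta,h\}$. There
are no ties, so for small $\eta>0$ each of these sequences produces the
same ballots and has the same probability. Its travel converges as
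$\eta\to0$. Hence $\E[B]>\kappa A_0^*$ for some $\eta>0$.
\end{proof}

\end{document}
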